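# Arms That Run Out: Tight Regret Bounds for Heterogeneous Agents Who Remove What They Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon, Rolf and Tambe showed that agents of known, unequal sensitivities can be assigned to stationary bandit arms with regret $O(\sqrt{T\ln T})$. They left open the case of arms that respond to being pulled. We determine how much of their guarantee survives when each detection removes the detected target. Regret is measured against the best policy that knows the instance, the horizon $T$ is known, and the team and the number of arms are fixed as $T$ grows. A single agent still has regret $O(\sqrt{T\ln T})$. For every team of two or more, unless the agents are identical and cover all the arms, we prove that the minimax regret is $\Theta(T/\ln T)$. This holds even if the planner recognizes the sites of removed targets. With binary feedback and at most $k$ classes of targets per arm, the minimax regret is $T^{1-1/(4k-1)}$ up to logarithmic factors. The upper bounds are attained by Look-Ahead, an algorithm that ranks arms by their predicted means at the horizon.

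## 1 Introduction

In the multi-agent bandit problem of Gordon, Rolf and Tambe [5], a planner assigns $A$ agents to distinct arms among $N$ in each round. An agent of sensitivity $s_a$ makes a detection at an arm of mean $\mu_n$ with probability $s_a\mu_n$. Their algorithm, Min-Width, sends more sensitive agents to arms with higher upper confidence bounds and has regret $O(\sqrt{T\ln T})$. The means never change in that model, although in the motivating poaching application a snare that is found is also taken away. Means that respond to pulls are listed there as future work.

We add this removal to the model. Each arm holds an unknown population of targets, some easier to come across than others, and a detected target disappears. Pad the sensitivities $s_1\ge\dots\ge s_A>0$ with $N-A$ zeros, let $\bar s$ be the average of these $N$ numbers, and define the team's **heterogeneity**

$$H=\sum_{a=1}^N|s_a-\bar s|.$$

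Thus $H=0$ only for $N$ identical agents. For a fixed team and a known horizon $T\to\infty$, we prove the following rates.

| Team | Classes of targets per arm | Minimax regret |
|---|---|---|
| $H=0$ | unrestricted | $0$ |
| $A=1$ | unrestricted | $O(\sqrt{T\ln T})$ |
| $A\ge2$, $H>0$ | at most $k$, with binary feedback | $T^{1-1/(4k-1)}$, up to a factor $O(\ln^{3/2}T)$ |
| $A\ge2$, $H>0$ | unrestricted | $\Theta(T/\ln T)$ |

The last two rows are our contribution (Theorems 1 and 2). They show that two unequal agents on two arms already rule out any general bound $O(T^{1-c})$ with $c>0$. The coefficient of $T/\ln T$ lies between a universal constant times $Hs_A/s_1$ and $240H$. For teams with a bounded sensitivity ratio, it is therefore determined up to a constant for all $A\ge 2$ and $N$.

The reason is that a team has to forecast. A strong agent is wasted on an arm that weaker agents will empty anyway, so an arm should be judged by its mean at the horizon. Observations of a depleting arm predict its behavior over a period about $\ln T$ times as long, and no further. The planner is therefore unable to rank the arms for about $T/\ln T$ rounds, and it cannot make up for those rounds later.

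## 2 Motivating Domains

**Poaching Prevention.** Snares beside a trail are met more often than snares in dense cover. Two areas can yield snares at nearly the same rate early in a season, although only one has a large reserve of well-hidden ones. That area should receive the best ranger from the start.

**Case Finding.** A screening campaign removes each diagnosed person from the pool of unknown cases. People visit a testing site at different rates, so its early yield says little about how long its cases will last.

## 3 Related Work

The stationary model of [5] has the same reward law as the position-based click model with known position weights, studied by Lagrée, Vernade and Cappé [7].

The closest earlier work is the optimal discovery problem of Bubeck, Ernst and Garivier [4]. Their arms deplete as ours do, and the planner sees the identity of each sampled item. With one pull per round and no target shared between arms, they show that a greedy oracle is optimal and obtain regret $O(\sqrt{NT\ln T})$. Seznec et al. [9] obtain this rate for one pull per round and general decreasing rewards, and our single-agent result adapts their algorithm. They also show that greedy play can fail when arms that decay with use are mixed with arms that decay with time. We know of no earlier minimax rate for discovery with several simultaneous pulls.

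The logarithmic range of prediction is familiar from the unseen species problem, where it was established by Orlitsky, Suresh and Wu [8] and by Valiant and Valiant [12]. We borrow Poisson priors with matching moments from that literature; see also Wu and Yang [13]. Our particular rates, the squares together with the number 2, come from Špalek's dual polynomial for OR [10]. The role of $2k-1$ for $k$ classes parallels its role in finite mixture estimation [6].

Our first extrapolation bound is a uniform version of the arcsine law of Brown and Grabovsky [3] for completely monotone functions. The second uses the interpolation argument of Turán's power sum method [11]. Treating a pull as a Frank–Wolfe step is due to Agrawal and Devanur [1] and Berthet and Perchet [2]. In our problem the gradient lies in the unobserved future, and its error determines the regret.

## 4 Problem Statement

There are $N\ge2$ arms and $A\le N$ agents with known sensitivities $1\ge s_1\ge\dots\ge s_A>0$. Set $s_a=0$ for $A<a\le N$, $S=\sum_as_a$ and $\bar s=S/N$. In each of $T$ rounds the planner assigns the agents to distinct arms.

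**Arms.** Arm $n$ has finitely many *classes*. Class $j$ has an initial mass $w_{n,j}\ge0$ and a rate $p_{n,j}\ge0$, with $\sum_jw_{n,j}\le1$. If $p_{n,j}>0$, the class consists of an integer number $w_{n,j}/p_{n,j}$ of targets. If $p_{n,j}=0$, the class is inexhaustible.

A pull by agent $a$ makes at most one detection. It detects a target of class $j$ with probability $s_a$ times the current mass of that class. The reward is then 1, and the mass falls by $p_{n,j}$. Otherwise the reward is 0. The reward is thus $\mathrm{Bern}(s_a\mu_{t,n})$, where $\mu_{t,n}$ is the arm's current total mass. Different arms use independent randomness. Setting all rates to zero gives the model of [5].

Equivalently, each arm has a *tape* of i.i.d. entries. An entry is a given target with probability equal to that target's rate, is inexhaustible with probability equal to the mass at rate zero, and is blank otherwise. A pull by agent $a$ reads the next entry with probability $s_a$. It is rewarded if it reads an inexhaustible entry or a target not read before.

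**Feedback.** Under *binary feedback*, as in [5], the planner sees only each agent's reward. Under *labelled feedback*, modelled on [4], it also learns whether an entry was read and sees the label of every non-blank entry read. Each target has one label, each inexhaustible entry has a fresh label, and labels are independent and uniform on $[0,1]$.

**Regret.** The regret $R_T$ is the best expected total reward of a policy that knows the instance and the entire past, minus the planner's expected total reward. Let $\mathcal R_T(k)$ be the minimax regret under binary feedback over instances with at most $k$ classes per arm. We write $k=\infty$ when there is no restriction. The planner knows $T$ and $k$, and the worst instance may depend on $T$. If $H=0$, all assignments are equivalent and the regret is zero.

Throughout, $T$ is large. Implied constants may depend on $N$, the sensitivities and a finite $k$. They never depend on the instance or the policy.

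**Exposure.** Let $v_{t,n}$ be the sensitivity assigned to arm $n$ in round $t$, so that $v_t$ is a permutation of $(s_1,\dots,s_N)$. Let $\mathcal P$ be the convex hull of these permutations. Every $y\in\mathcal P$ satisfies $\|y-\bar s\mathbf 1\|_1\le H$.

The *exposure* of arm $n$ is $x_{t,n}=\sum_{u\le t}v_{u,n}$. We write $c_{t,n}$ for its number of pulls and $C_{t,n}$ for its number of detections through round $t$. Its *yield curve* is the concave function

$$F_n(x)=\int_0^x\sum_jw_{n,j}e^{-p_{n,j}u}\,du .$$

Let $\mathcal M_k$ be the set of such curves with at most $k$ terms, without the integrality requirement.

## 5 Look-Ahead Algorithm

### 5.1 Algorithm Structure

Set $t_0=N\lceil T/\ln^2T\rceil$ if $k=\infty$, and $t_0=N\lceil T^{1-1/(4k-1)}\rceil$ otherwise.

1. For the first $t_0$ rounds, rotate the agents cyclically over the arms. Every arm then has exposure $\bar st_0$.
2. After each round $t\ge t_0$, compute the index $I_{t,n}$ of every arm from Equation (2).
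3. In round $t+1$, send agent $a$ to the arm with the $a$th largest index.

### 5.2 Agent Allocation Strategy

Step 3 is the sorting rule of Min-Width, and it maximizes $\langle I_t,v\rangle$ over $v\in\mathcal P$. The difference lies in the index. If arm $n$ keeps its average share of the team, its final exposure will be $x_{t,n}T/t$. The index predicts its mean at that exposure. Every arm is thus extrapolated by the same factor $T/t$, which lets one error bound cover all arms.

### 5.3 Update Rule

Choose any $\hat F_{t,n}\in\mathcal M_k$ such that

$$|C_{u,n}-\hat F_{t,n}(x_{u,n})|\le3\sqrt{c_{u,n}\ln T}\qquad\text{for all }u\le t, \tag{1}$$

or the zero curve if there is none. The index is

$$I_{t,n}=\hat F_{t,n}'(x_{t,n}T/t). \tag{2}$$

The algorithm uses only binary feedback.

## 6 Theoretical Results

### 6.1 Upper Bounds

We first show that detections follow the yield curves, however the agents are assigned.

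**Lemma 1** (Concentration Bound). *Under any policy, with probability at least $1-4N/T$,*

$$|C_{t,n}-F_n(x_{t,n})|\le3\sqrt{c_{t,n}\ln T}\qquad\text{for all }t,n.$$

*Consequently,*

$$R_T=\max_{y\in\mathcal P}\sum_nF_n(Ty_n)-\mathbb E\sum_nF_n(x_{T,n})+O(\sqrt{T\ln T}). \tag{3}$$

*Proof.* Fix an arm with curve $F$, and let $K(i)$ be the reward contained in its first $i$ tape entries. Changing one entry changes $K(i)$ by at most 1. By McDiarmid's inequality, $|K(i)-\mathbb EK(i)|\le\sqrt{i\ln T}$ except with probability $2T^{-2}$.

A target of rate $p$ contributes $1-(1-p)^i$ to $\mathbb EK(i)$ and $1-e^{-pi}$ to $F(i)$. Since $(1-p)e^p\ge1-p^2$,

$$0\le e^{-pi}-(1-p)^i\le ip^2e^{-pi}\le p.$$

Inexhaustible classes contribute equally to both. Summing over targets gives $|\mathbb EK(i)-F(i)|\le1$.

After $c$ pulls of the arm, let $J$ be the number of entries read and $x$ the exposure. Then $J-x$ is a martingale in $c$, which we hold constant after the last pull. Each increment lies in a predictable interval of length 1. By the Azuma–Hoeffding inequality,

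$$|J-x|\le\sqrt{c\ln T} \tag{4}$$

except with probability $2T^{-2}$. Take a union bound over the arms and over $i,c\le T$. As $J\le c$ and $F$ is 1-Lipschitz, we get $|K(J)-F(x)|\le2\sqrt{c\ln T}+1\le 3\sqrt{c\ln T}$ for $c\ge1$. The case $c=0$ is trivial.

Every policy, including one that knows the instance, therefore earns $\mathbb E\sum_nF_n(x_{T,n})+O(\sqrt{T\ln T})$. We always have $x_T\in T\mathcal P$. Conversely, rounding a convex combination of permutations gives a fixed schedule that comes within $O(1)$ of any point of $T\mathcal P$. This proves (3). ∎

Next we bound the error made by extending a fitted curve past the data.

**Lemma 2** (Extrapolation Bound). *Let $F,\hat F\in\mathcal M_k$, $G=\hat F-F$, $0<x\le y$ and $0<\epsilon\le1$. Suppose $|G|\le\epsilon x$ on $[0,x]$. Then*

*(a) $|G'(y)|\le10\,\epsilon^{x/(6y)}$;*

*(b) if $k<\infty$, also $|G'(y)|\le e^2(4k)^{2k+1}\epsilon\,(y/x)^{2k-1}$.*

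*Proof.* (a) The function $G$ is entire, with $G(0)=0$ and $|G'|\le2$ on $\operatorname{Re}z\ge0$. Hence $\phi(z)=G(z)/(z+x)$ satisfies $|\phi|\le2$ on this half-plane and $|\phi|\le\epsilon$ on $[0,x]$.

On the open half-plane slit along $(0,x]$, define

$$\omega(z)=\tfrac2\pi\operatorname{Re}\arcsin(x/z).$$

This function is harmonic, lies in $(0,1)$, and tends to 0 at nonzero points of the imaginary axis. The subharmonic function $\ln|\phi/2|+\omega\ln(1/\epsilon)$ is bounded above. Its upper limit is at most 0 at every boundary point other than $0$ and $\infty$. The maximum principle for subharmonic functions bounded above permits finitely many exceptional boundary points, so $|\phi|\le2\epsilon^{\omega}$.

On the circle $|z-y|=y/2$, the point $\zeta=x/z$ has $\operatorname{Re}\zeta\ge2x/(3y)$ and $|\zeta|\le2$. Off the slit, write $\zeta=\sin(\alpha+i\beta)$ with $\alpha=\pi\omega/2$. Then $\cosh^2\beta\le1+|\zeta|^2\le5$, so $\operatorname{Re}\zeta=\sin\alpha\cosh\beta\le\sqrt5\,\alpha$. It follows that

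$$\omega\ge\frac{4x}{3\sqrt5\,\pi y}\ge\frac x{6y}.$$

Since $|z+x|\le5y/2$, we have $|G|\le5y\,\epsilon^{x/(6y)}$ on the circle. This also holds at any point of the slit, where $|\phi|\le\epsilon$. Cauchy's estimate gives (a).

(b) The bound is linear in $\epsilon$, and its proof will not use $\epsilon\le 1$. By continuity we may therefore assume that the two curves have $2k$ positive, distinct rates in total. Put $\Delta=x/(4k)$ and $\ell=y/\Delta\ge4k$. There are distinct $z_0,\dots,z_{2k}\in(0,1]$ and real numbers $\beta_j$ with

$$G(u\Delta)=\sum_j\beta_jz_j^u,\qquad \Delta G'(y)=\sum_j\beta_j\psi(z_j),\qquad\text{where }\psi(z)=z^\ell\ln z.$$

Let $\sum_{i=0}^{2k}q_iz^i$ interpolate $\psi$ at the points $z_j$. Then $\Delta G'(y)=\sum_iq_iG(i\Delta)$, so $|G'(y)|\le4k\epsilon\sum_i|q_i|$.

For $r\le2k$ and $z\in(0,1]$,

$$\psi^{(r)}(z)=\ell(\ell-1)\cdots(\ell-r+1)\,z^{\ell-r}\Big(\ln z+\sum_{i=0}^{r-1}\frac1{\ell-i}\Big).$$

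Here $-1/\ell\le z^{\ell-r}\ln z\le0$, and the sum lies in $[0,4k/\ell]$. Hence $|\psi^{(r)}|\le4k\ell^{r-1}$.

In Newton's form of the interpolant, the $r$th divided difference is at most $4k\ell^{r-1}/r!$ in absolute value. It multiplies $\prod_{j<r}(z-z_j)$, whose coefficients have absolute sum at most $2^r$. Thus $\sum_i|q_i|\le4ke^2\ell^{2k-1}$, which gives (b). ∎

The two lemmas combine through a Frank–Wolfe recursion.

**Theorem 1** (Look-Ahead Regret Bound). *For every team, uniformly over instances with at most $k$ classes per arm, Look-Ahead satisfies*

$$R_T\le(240H+o(1))\frac T{\ln T}\quad\text{if }k=\infty,\qquad R_T=O\big(T^{1-\frac1{4k-1}}\ln^{3/2}T\big)\quad\text{if }k<\infty.$$

*Proof.* Work on the event of Lemma 1, whose complement contributes $O(1)$ to (3). The true curve satisfies (1), so a fit exists. It is within $6\sqrt{c_{t,n}\ln T}$ of $F_n$ at the points $x_{0,n},\dots,x_{t,n}$. Consecutive points are at most 1 apart, and $\hat F_{t,n}-F_n$ is 1-Lipschitz on $[0,\infty)$. Using $c_{t,n}\le x_{t,n}/s_A$ and $x_{t,n}\ge\bar st_0$, we obtain

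$$|\hat F_{t,n}-F_n|\le\epsilon x_{t,n}\ \text{ on }[0,x_{t,n}],\qquad\epsilon=7\sqrt{\frac{\ln T}{s_A\bar st_0}}.$$

Define $\Phi(y)=T^{-1}\sum_nF_n(Ty_n)$, with maximizer $y^\star$ on $\mathcal P$. Put $y_t=x_t/t$ and $\Gamma_t=\Phi(y^\star)-\Phi(y_t)$. Let $\gamma_t=\|I_t-\nabla\Phi(y_t)\|_\infty$. Lemma 2 bounds $\gamma_t$, with $x/y=t/T$.

The assignment $v_{t+1}$ maximizes $\langle I_t,\cdot\rangle$ on $\mathcal P$, and $\|v_{t+1}-y^\star\|_1\le2H$. Together with concavity, this gives

$$\langle\nabla\Phi(y_t),v_{t+1}-y_t\rangle\ge\langle\nabla\Phi(y_t),y^\star-y_t\rangle-2H\gamma_t\ge\Gamma_t-2H\gamma_t.$$

We have $y_{t+1}=y_t+(v_{t+1}-y_t)/(t+1)$. Along this step each coordinate moves by at most $1/(t+1)$ and stays at least $\bar st_0/(t+1)$. Since $|F_n''(x)|\le1/x$, the second-order Taylor remainder of $\Phi$ is at most $N/((t+1)\bar st_0)$ in absolute value. Therefore

$$(t+1)\Gamma_{t+1}\le t\Gamma_t+2H\gamma_t+\frac N{\bar st_0}.$$

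Summing, and using $\Gamma_{t_0}\le H$,

$$T\Gamma_T\le Ht_0+2H\sum_{t=t_0}^{T-1}\gamma_t+O(T/t_0).$$

By (3), it remains to bound the sum.

If $k=\infty$, then $\ln(1/\epsilon)=(\frac12+o(1))\ln T$. Lemma 2(a) gives

$$\sum_t\gamma_t\le10\int_0^\infty\epsilon^{t/(6T)}dt=(120+o(1))\frac T{\ln T}.$$

If $k<\infty$, then $(T/t_0)^{2k-1}=O(\sqrt{t_0})$. Lemma 2(b) gives $\gamma_t=O(\sqrt{\ln T}\,t_0/t)$, so the sum is $O(t_0\ln^{3/2}T)$. ∎

### 6.2 Lower Bounds

We construct two kinds of arm that start alike and end differently. Their means differ by a multiple of the following function.

**Lemma 3** (A Flat Exponential Sum). *Let $L$ be odd, let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_L$ be the first $L$ terms of $1,2,4,9,16,25,\dots$. There are positive numbers $\alpha_j$ with $\alpha_0=1$, $\sum_j\alpha_j\le25$ and $\lambda_j\alpha_j\le20$ such that*

$$h(z)=\sum_{j=0}^L(-1)^j\alpha_je^{-\lambda_jz}\quad\text{satisfies}\quad|h(z)|\le(L|z|)^Le^{L^2|z|}\quad\text{for all }z\in\mathbb C.$$

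*Proof.* Let $h$ be the distribution function of a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_L$. Partial fractions in its Laplace transform $u^{-1}\prod_{j\ge1}\lambda_j/(u+\lambda_j)$ give the stated form, with

$$\alpha_j=\prod_{i\ge1,\ i\ne j}\frac{\lambda_i}{|\lambda_i-\lambda_j|}\qquad(j\ge1).$$

For $z>0$, and hence for all complex $z$,

$$h(z)=\lambda_1\cdots\lambda_L\,z^L\int_{u\ge0,\ \sum u_j\le1}e^{-z\sum_j\lambda_ju_j}\,du.$$

The simplex has volume $1/L!$ and $\lambda_j\le j^2$, which gives the bound on $h$.

If $L=1$, then $\alpha_1=1$. Otherwise put $q=L-1$. The coefficient at the rate $i^2$ is

$$\frac{2(q!)^2}{(q-i)!\,(q+i)!}\cdot\frac2{|i^2-2|}\le\frac8{i^2}.$$

The coefficient at the rate 2 is at most $2/(1-\sum_{i\ge3}2/i^2)<10$. The total is at most $1+10+8\pi^2/6<25$. ∎

Let $B$ be a positive constant multiple of $T$, to be chosen below. Put $p_j=\lambda_j/B$ and $\bar w_j=\alpha_j/50$. Define the *durable* and *transient* means

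$$m^+(x)=\sum_{j\text{ even}}\bar w_je^{-p_jx},\qquad m^-(x)=\sum_{j\text{ odd}}\bar w_je^{-p_jx},$$

and let $F^\pm(x)=\int_0^xm^\pm$. Each has $(L+1)/2$ classes. For $x\ge0$,

$$\tfrac1{50}\le m^+(x)\le\tfrac12,\qquad m^-(x)\le\tfrac12e^{-x/B},\qquad m^+(x)-m^-(x)=\tfrac1{50}h(x/B). \tag{5}$$

Let $\nu^+$ and $\nu^-$ be distributions over arms. For a set $D$ of arms, let $\mathbb P_D$ draw the arms in $D$ from $\nu^+$ and the others from $\nu^-$, independently. We call $(\nu^+,\nu^-)$ a **$(b,\eta)$-pair** if two conditions hold.

- **(i)** Under $\nu^\pm$, the yield curve $F$ satisfies $\mathbb E\sup_{x\le T}|F(x)-F^\pm(x)|=O(\sqrt T\ln T)$.
- **(ii)** Take any policy, any $D$, any $n\in D$ and any $n'\notin D$. Stop the planner's history after the first round in which $n$ or $n'$ reaches exposure $b$, or at $T$. Its laws under $\mathbb P_D$ and $\mathbb P_{D\cup\{n'\}\setminus\{n\}}$ are within total variation distance $\eta$.

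**Lemma 4** (Indistinguishable Arms).

*(a) Let $L$ be the least odd integer above $\ln T$, and let $b=B/(60L)$. There is a $(b,o(1))$-pair under labelled feedback.*

*(b) Fix $k<\infty$ and $\eta>0$, and let $L=2k-1$. For some constant $c_0>0$ and $b=c_0B^{1-1/(4k-1)}$, there is a $(b,\eta)$-pair with $k$ classes per arm under binary feedback.*

*Proof.* (a) Give each class $j\ge1$ of the relevant parity an independent number $Z_j\sim\mathrm{Poisson}(\bar w_j/p_j)$ of targets. Attach a Poisson clock of rate $p_j$ to each target. Add a blank clock of rate $1-m^\pm(0)$ and, for a durable arm, an inexhaustible clock of rate $\bar w_0$. The two blank rates are equal because $h(0)=0$.

Let $\Lambda\ge\frac12$ be the total rate. Define the arm by dividing all rates by $\Lambda$. The order in which the clocks ring is then its tape.

Let $\xi=\sum_jp_j|Z_j-\mathbb EZ_j|$, so that $|\Lambda-1|\le\xi$. For $x\le T$,

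$$|F(x)-F^\pm(x)|\le|F(x)-F^\pm(x/\Lambda)|+|F^\pm(x/\Lambda)-F^\pm(x)|\le3T\xi.$$

Moreover $\mathbb E\xi\le\sum_j\sqrt{p_j\bar w_j}\le L/\sqrt B$. This proves (i).

Run the clocks for time $u=2b$. By Poisson splitting, the numbers of labels seen exactly $\ell$ times, for $\ell\ge1$, are independent Poisson variables with means

$$\frac{u^\ell}{\ell!}(-1)^{\ell-1}(m^\pm)^{(\ell-1)}(u).$$

Given these numbers, the labels and their ringing times are independent and uniform under either kind of arm. The blank clock has the same law for both. With $d=m^+-m^-$, the total variation distance between the two labelled records is therefore at most

$$\sum_{\ell\ge1}\frac{u^\ell}{\ell!}|d^{(\ell-1)}(u)|\le2u\max_{|z|\le3u}|d(z)|\le4b\,(0.1e^{0.1})^L\le\frac{4b}{T^2}.$$

The first inequality is Cauchy's estimate on the circle of radius $2u$ about $u$. The second is Lemma 3.

Since $\Lambda\to1$ in probability, the record contains at least $3b/2$ entries with probability $1-o(1)$. The first $\lfloor3b/2\rfloor$ entries of a durable and a transient labelled tape can thus be coupled to agree with probability $1-o(1)$.

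Use this coupling at $n$ and at $n'$, and share all other randomness. By (4), with probability $1-o(1)$ at most $b+1+\sqrt{T\ln T}\le\lfloor3b/2\rfloor$ entries of either tape are read before the stop. The stopped histories then agree, which proves (ii).

(b) Give class $j\ge1$ exactly $\lfloor\bar w_j/p_j\rfloor$ targets, and give the durable arm inexhaustible mass $\bar w_0$. Then $|F-F^\pm|\le L$, so (i) holds.

Consider a class $j\ge1$ of arm $n$ or $n'$. Write $p=p_j\le1$, and let $E$ be its current mass minus $\bar w_je^{-px}$, where $x$ is the current exposure. Initially $|E|\le p$.

After a pull of sensitivity $s$, the new value $E'$ has conditional variance at most $sp^2$. Its conditional mean is

$$(1-sp)E+\bar w_je^{-px}(1-sp-e^{-sp})=(1-sp)E+sp\,\zeta,\qquad|\zeta|\le p.$$

By convexity of the square,

$$\mathbb E[E'^2\mid\text{past}]\le(1-sp)E^2+2sp^2.$$

Sum over the pulls of this arm up to the stop. Their sensitivities total at most $b+1$, so $\mathbb E\sum sE^2\le p+2p(b+1)=O(b/B)$.

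Let $\mu$ denote the arm's total mass before a pull. Then $\mu-m^\pm(x)$ is the sum of the deviations $E$ of its classes. By Cauchy–Schwarz, (5) and Lemma 3, either kind of arm satisfies

$$\mathbb E\sum s\,(\mu-m^+(x))^2=O\big(b/B+b(b/B)^{2L}\big)=o(1)+O(c_0^{2L+1}). \tag{6}$$

The last implied constant depends only on $k$.

Now replace both $n$ and $n'$ by reference arms with rewards $\mathrm{Bern}(s\,m^+(x))$. This gives the same process for both sets in (ii). The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, so (5) gives

$$\mathrm{kl}\big(s\mu,\,s\,m^+(x)\big)\le100\,s\,(\mu-m^+(x))^2.$$

Apply the chain rule for divergence to the stopped history, enlarged by the hidden states of the other arms. Those arms contribute zero. By convexity of divergence, the contribution of $n$ and $n'$ is bounded by conditioning on their hidden masses. By (6), each law in (ii) has divergence $o(1)+O(c_0^{2L+1})$ from the reference law. Pinsker's inequality and the triangle inequality give (ii) when $c_0$ is small enough. ∎

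We now turn such a pair into regret. The planner may test a few arms quickly, so we must also bound what it gains by doing so. Let $g(r)=s_1+\dots+s_r$, extended linearly between integers and constantly beyond $N$. This function is nondecreasing, concave and 1-Lipschitz. Put $\tilde g(r)=g(r)-r\bar s$.

**Proposition 1** (Cost of the Opening Rounds). *Fix an integer $1\le r\le A/2$ and a constant $\delta\in(0,1]$. Set $B=T(S-g(r))/(4N)$. Given a $(b,\eta)$-pair with $b\le B$, let $\tau=\lfloor\delta b/(4\bar s)\rfloor$. If $D$ is a uniformly random set of $r$ arms, then every policy has average regret at least*

$$\frac\tau{100}\Big[\tilde g(r)-g(\delta rH/S)-2r\eta\Big]-O(\sqrt T\ln T).$$

*Proof.* Write $x_t(D)=\sum_{n\in D}x_{t,n}$.

*Step 1: exposure withheld from durable arms is lost reward.* Let $x^\star\in T\mathcal P$ spread the top $r$ agents evenly over $D$ and the remaining agents evenly over the other arms. Each transient arm receives exposure at least $4B$. By (5), the slopes of $F^+$ and $F^-$ at $x^\star$ satisfy $\theta^+\ge1/50$ and $\theta^-\le1/100$.

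Apply (3), and use (i) to replace the yield curves by $F^\pm$. Bound each curve above by its tangent at $x^\star$. Both $x^\star$ and $x_T$ have total $TS$, so up to $O(\sqrt T\ln T)$ the average regret is at least

$$(\theta^+-\theta^-)\,\mathbb E[Tg(r)-x_T(D)]\ge\tfrac1{100}\,\mathbb E[\tau g(r)-x_\tau(D)]. \tag{7}$$

The inequality holds because $D$ receives at most $g(r)$ in any round.

*Step 2: few durable arms reach exposure $b$.* Let $U=\{n:x_{\tau,n}\ge b\}$. Then

$$b|U|\le\tau g(|U|)\le\tau\bar s|U|+\tau H/2.$$

Since $\tau\bar s\le b/4$, this gives $|U|\le H\tau/b\le\delta H/(4\bar s)$.

Choose $n\in D$ and $n'\notin D$ uniformly, and put $X=x_{\tau,n}$ and $X'=x_{\tau,n'}$. As $N-r\ge N/2$, we have $\mathbb P(X'\ge b)\le\delta H/(2S)$.

The map $(D,n,n')\mapsto(D\cup\{n'\}\setminus\{n\},n',n)$ preserves the law of the triple. Consider the event that $n$ reaches exposure $b$ by round $\tau$, and no later than $n'$. It is determined by the stopped history. By (ii) and this symmetry, its probability is at most $\mathbb P(X'\ge b)+\eta$. If $X\ge b$ and this event fails, then $X'\ge b$. Hence

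$$\mathbb P(X\ge b)\le\delta H/S+\eta.$$

We have $\mathbb E|D\cap U|=r\,\mathbb P(X\ge b)$, so Jensen's inequality gives

$$r\,\mathbb E[X\mathbf 1_{X\ge b}]=\mathbb E\,x_\tau(D\cap U)\le\tau\,\mathbb E\,g(|D\cap U|)\le\tau\big(g(\delta rH/S)+r\eta\big).$$

*Step 3: the other durable arms are not favored.* The variable $W=(X-X')\mathbf 1_{X<b,\,X'<b}$ is determined by the stopped history and lies in $[-\tau,\tau]$. It changes sign when $n$ and $n'$ are exchanged. By (ii) and the same symmetry, $\mathbb EW\le\tau\eta$. Since $X-X'\le W+X\mathbf 1_{X\ge b}$,

$$\mathbb E\,x_\tau(D)-r\bar s\tau=\frac{r(N-r)}N\,\mathbb E[X-X']\le\tau\big(g(\delta rH/S)+2r\eta\big).$$

Substituting into (7) completes the proof. ∎

It remains to choose $r$ and $\delta$ for a given team.

**Theorem 2** (Minimax Regret). *Let $A\ge2$ and $H>0$, and put*

$$\kappa=\max\Big\{\frac{s_A}{s_1},\ \frac{1-s_1/S}{\log_2A}\Big\}.$$

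*(a) For a universal constant $c>0$,*

$$c\,\kappa H\le\liminf_{T\to\infty}\frac{\mathcal R_T(\infty)}{T/\ln T}\le\limsup_{T\to\infty}\frac{\mathcal R_T(\infty)}{T/\ln T}\le240H.$$

*The same bounds hold under labelled feedback.*

*(b) For each fixed $k\ge1$, under binary feedback,*

$$\Omega\big(T^{1-\frac1{4k-1}}\big)\le\mathcal R_T(k)\le O\big(T^{1-\frac1{4k-1}}\ln^{3/2}T\big).$$

*Proof.* The upper bounds are Theorem 1. For the lower bound in (a), combine Lemma 4(a) with Proposition 1. Then $\tau\sim\delta(S-g(r))T/(960S\ln T)$. Even under labelled feedback, the lower limit is therefore at least

$$10^{-5}\,\delta\,\frac{S-g(r)}S\,\Big[\tilde g(r)-g(\delta rH/S)\Big]. \tag{8}$$

The function $\tilde g$ is concave on $[0,N]$ and vanishes at both ends. It attains its maximum $H/2$ at $r^\star=|\{a:s_a>\bar s\}|$, and $1\le r^\star\le A$. For $r=\lfloor A/2\rfloor$, concavity gives

$$\tilde g(r)\ge\min\Big\{\frac r{r^\star},\frac{N-r}{N-r^\star}\Big\}\frac H2\ge\frac H6. \tag{9}$$

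*First choice.* Take $r=\lfloor A/2\rfloor$ and $\delta=S/(6As_1)$. Then $g(\delta rH/S)\le s_1\delta rH/S\le H/12$, so the bracket in (8) is at least $H/12$. Also $S-g(r)\ge As_A/2$, so $\delta(S-g(r))/S\ge s_A/(12s_1)$. This gives the first term of $\kappa$.

*Second choice.* Let $r_0$ be the largest integer $r\le\min\{A/2,r^\star\}$ with $S-g(r)\ge(S-s_1)/4$. The value $r=1$ qualifies.

We claim that $\tilde g(r_0)\ge H/16$. This is clear if $r_0=r^\star$, and it follows from (9) if $r_0=\lfloor A/2\rfloor$. Otherwise $g(r_0+1)\ge3S/4$ and $r_0+1\le N/2$, so $\tilde g(r_0+1)\ge S/4$. Concavity and $H\le2S$ then give $\tilde g(r_0)\ge S/8\ge H/16$.

Take $\delta=1/64$, and define $r_{i+1}=\lfloor r_i/2\rfloor$ until the value 1 is reached. This produces at most $\log_2A$ values, with sum at most $N$. The function $\tilde g$ is nondecreasing on $[0,r_0]$. For $r_i\ge2$ we have $\delta r_iH/S\le r_{i+1}$, and hence

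$$g(\delta r_iH/S)\le\tilde g(r_{i+1})+\delta r_iH/N.$$

For $r_i=1$ we have $g(\delta H/S)\le\delta H$. The brackets in (8) at these values therefore sum to at least $\tilde g(r_0)-2\delta H\ge H/32$. One of them is at least $H/(32\log_2A)$. Every $r_i$ satisfies $S-g(r_i)\ge(S-s_1)/4$, which gives the second term of $\kappa$.

For (b), use the first choice with Lemma 4(b) and $\eta=H/(24A)$. The bracket in Proposition 1 is at least $H/24$. Moreover $\tau=\Omega(T^{1-1/(4k-1)})$, which dominates $\sqrt T\ln T$. ∎

When $A=N=2$, the comparator $x^\star$ keeps each agent on one arm throughout. In that case both lower bounds also hold against the best fixed assignment, the comparator used in [5].

### 6.3 The Roles of the Horizon and the Team

The next example shows that the index must depend on $T$. It covers sorting by the true current means. It also covers Min-Width as run in the experiments of [5], where $T$ is replaced by $t$.

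**Proposition 2** (Horizon-Free Policies). *Let $A=N=2$ and $s_1>s_2$. For each large even $M$, there is an instance with one class per arm on which every policy that does not use the horizon satisfies*

$$R_{M/2}+R_{\lceil3M/s_2\rceil}\ge\frac{(s_1-s_2)M}{16}-O(\sqrt{M\ln M}).$$

*This holds even if the policy knows the instance.*

*Proof.* Let arm 1 be inexhaustible with mass $1/4$, and let arm 2 hold $M$ targets of rate $1/M$. Let $q$ be the expected number of the first $M/2$ rounds that agent 1 spends on arm 2.

For the shorter horizon, compare with keeping agent 1 on arm 2. The final slopes of the two yield curves are $1/4$ and $e^{-s_1/2}>1/2$. For the longer horizon, compare with keeping agent 1 on arm 1. The final slopes are $1/4$ and at most $e^{-3}<1/8$.

By (3) and the tangent argument in (7), the two regrets are at least $(s_1-s_2)(M/2-q)/8$ and $(s_1-s_2)q/8$, up to $O(\sqrt{M\ln M})$. Add the two bounds. ∎

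Finally, removal alone does not cause the slow rates. The following bound uses the RAW-UCB index of Seznec et al. [9]. We include a proof because our means depend on past rewards.

**Proposition 3** (One Agent). *If $A=1$, then $\mathcal R_T(\infty)\le2\sqrt{2NT\ln T}+2N$.*

*Proof.* With one agent, each arm's reward sequence can be drawn in advance. Let $\rho_{n,c}$ be the conditional mean of the $c$th reward of arm $n$, given that arm's hidden past. It is nonincreasing in $c$. A policy's expected reward is the expected sum of $\rho_{n,c}$ over its pulls.

By Azuma–Hoeffding and a union bound, except with probability $2N/T^2$, every average of $\ell$ consecutive rewards among an arm's first $T$ is within $\sqrt{2\ln T/\ell}$ of the corresponding average of $\rho$. Work on this event.

Define an arm's index as the minimum over $\ell$ of the average of its last $\ell$ rewards plus $\sqrt{2\ln T/\ell}$. An unpulled arm has index $\infty$. Always pull an arm with the largest index. Each index is at least the arm's next value of $\rho$. The chosen index is therefore always at least $\theta=\max_n\rho_{n,c_{T,n}+1}$.

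Consider the last pull of arm $n$. Its earlier pulls with $\rho<\theta$ form a final window, possibly empty. Using that window in the index gives

$$\sum_{c\le c_{T,n}}(\theta-\rho_{n,c})_+\le1+2\sqrt{2c_{T,n}\ln T}. \tag{10}$$

Any $T$ pulls have total $\rho$ at most $T\theta+\sum_{n,c}(\rho_{n,c}-\theta)_+$. Our policy makes every pull with $\rho>\theta$, so it falls short of this by at most the sum of (10) over arms. Cauchy–Schwarz bounds that sum by $N+2\sqrt{2NT\ln T}$. The failure event adds at most $N$. ∎

## 7 Discussion

A lone agent who reaches an arm late can catch up, because the order of its pulls does not matter. A team cannot. Each arm takes one agent per round, so exposure withheld from a durable arm is never recovered. Inequality (7) expresses this loss, and Lemma 4 measures how long it continues. With one class per arm, the planner must estimate how fast each mean is falling, which takes about $T^{2/3}$ rounds. Each further class hides two more derivatives and raises the regret to $T^{6/7}$, $T^{10/11}$ and so on.

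The results are worst-case and asymptotic, and we have not optimized the constants or the cost of computing the fit (1). Two gaps remain. For finite $k$, the bounds differ by a factor $\ln^{3/2}T$, and the lower bound is proved only for binary feedback. For $k=\infty$, the coefficient is known within a factor $O(1/\kappa)$. This factor is constant when $s_1/s_A$ is bounded, and it is $O(\log A)$ when no agent holds more than half of the total sensitivity. It can be large when one agent dominates the team.

## 8 Conclusion

When detections remove targets, the square-root guarantee for heterogeneous agents survives only for a single agent and for identical agents who cover every arm. Every other fixed team has minimax regret $\Theta(T/\ln T)$. With binary feedback and at most $k$ classes per arm, its regret exponent is exactly $1-1/(4k-1)$. Sorting agents by sensitivity attains these rates, provided the horizon is known and the arms are ranked by their predicted final means.
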